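# An FPTAS for Flows over Time with Exact Aggregate Arc Capacities and Almost All Flow on Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate capacity limits the amount of flow that enters an arc within a sliding time window. We consider fractional flows over time under such capacities, with unlimited storage at the vertices. For a transshipment instance that is feasible with time horizon $T$, the approximation scheme of Dressler and Skutella exceeds both $T$ and the capacities by a factor of $1+\varepsilon$. We remove the capacity violation and confine the delay to an $\varepsilon$-fraction of the flow. In time polynomial in the input size and $1/\varepsilon$, we compute a flow that obeys all capacities exactly, ships a $(1-\varepsilon)$-fraction of every supply and demand by time $T$, and ships the rest by time $(1+\varepsilon)T$. In particular, either one of the two earlier relaxations suffices on its own. The result covers several commodities and a cost budget, which our flow also obeys exactly.

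**Key words:** flow over time, aggregate capacity, quickest transshipment, approximation scheme

## 1 Introduction

In a flow over time, flow needs a given transit time to cross an arc, and the rate at which it enters the arc may vary. The classical model of Ford and Fulkerson [7] bounds this rate at every moment. Some restrictions concern a period of time instead, such as the load limit of a bridge or a daily quota on a road. Melkonian [12] therefore bounded the total amount of flow on an arc. Dressler and Skutella [4] unified the two models by *aggregate capacities*: at most $u_a$ units may enter arc $a$ in any time window of length $\ell_a$.

Deciding whether given demands can be met by time $T$ is NP-hard in this model [12], so an efficient algorithm has to relax something. We ask how little relaxation is enough.

*Related Work.* The closest result is Theorem 1 of Dressler and Skutella [4]. Given a feasible instance, it computes in fully polynomial time a flow that satisfies the demands with time horizon $(1+\varepsilon)T$ and capacities $(1+\varepsilon)u$. They note that this extends to several commodities and costs. They also remark that the method by which Fleischer and Skutella [6] avoid violating classical capacities does not carry over. We know of no later improvement of their guarantee. Hamacher and Kinscherff [10] study integral flows with bridge capacities, a strongly NP-hard variant.

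The scheme in [4] builds on the condensed time-expanded networks of [6]. Time condensation has also been applied to flows without storage [8] and to flows with losses [3], and by its nature it relaxes the time horizon. If all windows exceed the time horizon, our problem becomes a static length-bounded flow problem. In that special case the maximum flow value can be approximated while keeping the length bound exact; see Altmanová, Kolman, and Voborník [1].

*Our Contribution.* As in [4], flows are fractional and may be stored at vertices. Section 2 fixes the model.

In Section 3 we show that the capacities need not be increased. For a suitable step length, the linear program of [4] remains feasible with the original capacities and $O(|V|/\varepsilon^2)$ time layers (Theorem 1).

Section 4 contains the main result (Theorem 2). For a feasible instance, we compute a flow with exact capacities, demands and budget and with time horizon $(1+\varepsilon)T$. This flow contains a flow that satisfies $1-\varepsilon$ times the demands by the original deadline $T$. Scaling up the latter gives the exact deadline with capacities and budget relaxed by a factor $1+O(\varepsilon)$. The running time is a polynomial of high degree, which we have not tried to reduce.

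We use several known ideas. Rounding and smoothing flow along the paths of a decomposition comes from [4, 6], and stretching the time axis also appears in [6]. Cutting time into pieces that carry little flow is a form of linear grouping [5]. Approximating monotone functions by geometric steps is common in approximation schemes [9]. We solve linear systems by the multiplicative weights method [2, 13]. The new ingredients are a smoothing bound that loses nothing for any window length, a triangular description of flows that are partly on time and partly late, and a rescaling procedure that turns approximate solutions of this exponentially large description into exact ones.

## 2 Aggregate Arc Capacities

Let $(V,A)$ be a directed graph with $n\ge2$ vertices and $m\ge1$ arcs. Arc $a$ has a transit time $\tau_a\ge0$, a capacity $u_a\ge1$, a window length $\ell_a\ge1$, and a cost $c_a\ge0$. Each *terminal* $v$ is either a source with demand $d_v<0$ or a sink with demand $d_v>0$. Every terminal belongs to one commodity, and the demands of a commodity sum to zero. All data are integers in binary encoding; rational data can be scaled. Let $D\ge1$ be the least power of two that is at least the total supply.

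An arc without a capacity can be given $\ell_a=1$ and $u_a=D$, because simple paths suffice (Lemma 1). By attaching terminals through such arcs, we may assume that no arc enters a source or leaves a sink.

A *flow over time* $f$ gives, for each commodity $h$, a measurable rate $f_h(a,t)\ge0$ at which $h$ enters arc $a$ at time $t\ge0$. This flow reaches the head of $a$ at time $t+\tau_a$. A commodity uses only its own terminals. We require *weak flow conservation*: up to any time, a commodity has left a non-terminal vertex in at most the amount in which it has arrived there.

The flow has *time horizon* $T$ if all arcs and non-terminal vertices are empty from time $T$ on. It *satisfies demands* $d$ if each terminal $v$ has net inflow $d_v$. Its cost is $\sum_{a,h}c_a\int f_h(a,t)\,dt$. It is *feasible* if
$$\sum_h\int_t^{t+\ell_a}f_h(a,\theta)\,d\theta\le u_a\qquad\text{for all }a\in A,\ t\ge0 .$$
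We say that $f$ *contains* a flow $f'$ if $f'_h\le f_h$ for all $h$.

> DYNAMIC TRANSSHIPMENT PROBLEM
>
> INPUT: A network with demands $d$ as above, an integral time horizon $T\ge1$, and a budget $\Gamma$.
>
> QUESTION: Can $d$ be satisfied by a feasible flow with time horizon $T$ and cost at most $\Gamma$?

If so, the instance is called *feasible*. The setting of [4, Theorem 1] is that of one commodity and zero costs. Our algorithms output piecewise constant rates as explicit lists of pieces.

### 2.1 Discretizations and Path Decompositions

For an integer $t$, we call $[t,t+1)$ *step* $t$. If all rates are constant on steps, cumulative amounts are linear on steps. It then suffices to check conservation at integral times, and capacities on windows with integral endpoints.

The next lemma is Lemmas 2 and 4 of [4], applied to each commodity. One averages the rates over each step, decomposes the result in the time-expanded network, and replaces cycles by waiting. None of these operations increases the cost.

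**Lemma 1 ([4]).** *A feasible instance has a solution that is a finite sum of path flows of the following form. The arcs $a_1,\dots,a_k$ form a simple path from a source to a sink of the same commodity. The same amount enters each $a_i$, at a constant rate during one step $t_i\ge0$. These steps satisfy $t_i+\tau_{a_i}\le t_{i+1}$ for $i<k$ and $t_k+\tau_{a_k}<T$.*

Multiplying $\tau$, $\ell$ and $T$ by a positive integer only changes the unit of time. We use this to make our grid lengths integral.

### 2.2 Understanding the Problem

With classical capacities, a small overload can be traded for a small amount of time. With aggregate capacities this fails. A single arc with $u_a=1$ and $\ell_a=2T$ cannot carry $1+\varepsilon$ units by time $(1+\varepsilon)T$ for any $0<\varepsilon\le1$. An algorithm therefore has to avoid the overload from the start.

The example also shows that extra time need not create spare capacity. So we cannot obtain our main result by mixing a slightly overloaded punctual flow with an underloaded late one. The punctual part and the late part have to be chosen together.

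## 3 Approximation Scheme with Exact Capacities

Let $\alpha\le1/10$ be the reciprocal of an integer. We put
$$M:=4n/\alpha^2,\qquad \Delta:=T/M,\qquad \Delta':=(1+\alpha)\Delta,\qquad R:=n\Delta' .$$
After changing the unit of time, $\alpha\Delta$ is an integer, and hence so are $\Delta$, $\Delta'$, $R$ and $\alpha T$. Let $W$ be an integer with $4\alpha T\le W\le T$, and let $\Theta:=W+\alpha T+R$. Both $\alpha$ and $W$ are chosen later. Note that
$$2\Delta\le R\le\alpha^2T/2\le\alpha W/8. \tag{1}$$

We stretch time by the factor $1+\alpha$, allow rounding errors of up to $R$, and spread each flow unit over an interval of length $W$. For long windows the stretching absorbs the errors. For short windows it even creates slack.

**Lemma 2.** *Let finitely many integers $t_i$ have weights $\mu_i\ge0$, such that any $\ell$ consecutive integers carry weight at most $u$. Let $(1+\alpha)t_i\le s_i\le(1+\alpha)t_i+R$. For an interval $I=[x,x+|I|)$ put*
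$$\operatorname{load}(I):=\sum_i\mu_i\,\frac{|I\cap[s_i,s_i+W)|}{W}.$$

*(i) If $|I|+R\le(1+\alpha)\ell$, then $\operatorname{load}(I)\le u$.*

*(ii) If $|I|=\ell$ and $(1+\alpha)\ell\le W$, then $\operatorname{load}(I)\le(1-\alpha/8)u$.*

*Proof.* Let $t_i':=(1+\alpha)t_i$ and $L:=(1+\alpha)\ell$. The points $t_i'$ in any half-open interval of length $L$ have weight at most $u$.

(i) The load is the average, over $\theta\in[0,W)$, of the weight of $\{i:s_i+\theta\in I\}$. For fixed $\theta$, the corresponding points $t_i'$ lie in a half-open interval of length $|I|+R\le L$.

(ii) Let $w(\theta)\le u$ be the weight of $\{i:t_i'+\theta\in I\}$. Since $[s_i,s_i+W)\subseteq[t_i',t_i'+W+R)$, we have $W\operatorname{load}(I)\le\int_0^{W+R}w(\theta)\,d\theta$. Moreover, for every $\theta_0$,
$$\int_{\theta_0}^{\theta_0+L}w(\theta)\,d\theta=\int_I\ \sum_{i:\ y-t_i'\in[\theta_0,\theta_0+L)}\mu_i\ dy\ \le\ \ell u .$$
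Let $k:=\lfloor W/L\rfloor\ge1$, so that $kL\ge W/2$. We use the last bound on $k$ consecutive intervals of length $L$, and $w\le u$ on the remainder. With (1) this gives
$$W\operatorname{load}(I)\le u\,(k\ell+W+R-kL)=u\Big(W+R-\frac{\alpha}{1+\alpha}kL\Big)\le uW\Big(1+\frac\alpha8-\frac\alpha4\Big).\qquad\square$$

We now record the route of a flow unit and its rough timing in an acyclic graph of polynomial size. Let $Q$ be the set of source–sink pairs that belong to a common commodity.

A *node* is a tuple $\nu=(q,v,i,j)$. Here $q\in Q$, the vertex $v$ is a non-terminal or a member of $q$, and $1\le i\le n$ and $0\le j<M$. The node is *inner* if $v$ is a non-terminal. Its *level* is $\lambda(\nu):=i+j$, which lies between $1$ and $H:=M+n$. Its *late time* is $s_\nu:=\lambda(\nu)\Delta'$.

For each arc $a=(v,v')$, an *event* $e$ leads from node $(q,v,i,j)$ to node $(q,v',i+1,j')$ whenever $j'\ge j+\lfloor\tau_a/\Delta\rfloor$. The event inherits $\tau_e$ and $c_e$ from $a$, and $j(e)$, $\lambda(e)$ and $s_e$ from its tail node. Let $E$ be the set of all events, and let $E_a$ be the set of events of arc $a$.

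For a node $\nu=(q,v,i,j)$, the definitions give
$$s_e+\tau_e\le s_\nu\quad\text{for all events $e$ entering $\nu$}, \tag{2}$$
$$[s_\nu,s_\nu+W)\subseteq[(j+1)\Delta,\ j\Delta+\Theta), \tag{3}$$
$$(1+\alpha)t\le s_\nu\le(1+\alpha)t+R\quad\text{for all }t\in[j\Delta,(j+1)\Delta). \tag{4}$$

For $z\in\mathbb R_{\ge0}^E$, let $y_q(z)$ be the total on the events of pair $q$ that enter nodes of its sink. We call $z$ a *routing* if

- inflow equals outflow at every inner node,
- $\sum_{q\ni v}y_q(z)=|d_v|$ for every terminal $v$, and
- $\sum_ec_ez_e\le\Gamma$.

Levels increase along events, so every routing satisfies $z_e\le D$.

The *late flow* of $z$ sends, for every event $e$, the amount $z_e$ into the arc of $e$ at a constant rate during $[s_e,s_e+W)$. By (2) and (3), this is a flow with time horizon $T+\Theta$ that satisfies the demands and the budget. Within an interval $I$, it sends $\sum_{e\in E_a}z_ek_e(I)$ units into arc $a$, where
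$$k_e(I):=|I\cap[s_e,s_e+W)|\,/\,W .$$

For a feasible instance we define a reference routing $z^*$ as follows. Take a path of Lemma 1 with pair $q$ and vertices $v_1,\dots,v_{k+1}$, and put $t_{k+1}:=t_k+\tau_{a_k}$. The nodes $(q,v_i,i,\lfloor t_i/\Delta\rfloor)$ are joined by events of the arcs $a_i$. Let $g^*_e(t)$ be the total amount of the paths that use event $e$ in step $t$, and let $z_e^*:=\sum_tg_e^*(t)$.

**Lemma 3.** *The vector $z^*$ is a routing. For an arc $a$ and a half-open interval $I$, the sum $\sum_{e\in E_a}z^*_ek_e(I)$ is at most $u_a$ if $|I|+R\le(1+\alpha)\ell_a$. It is at most $(1-\alpha/8)u_a$ if $|I|=\ell_a$ and $(1+\alpha)\ell_a\le W$.*

*Proof.* Conservation, demands and cost are inherited from the paths. The bounds follow from Lemma 2, applied to the steps in which the paths enter $a$. Its hypothesis on the $s_i$ is (4). $\square$

This already removes the capacity violation from [4, Theorem 1].

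**Theorem 1.** *Let an instance and $0<\varepsilon\le1$ be given. By solving one linear program with $O(n/\varepsilon^2)$ time layers, one either proves the instance infeasible or obtains a feasible flow with time horizon $(1+\varepsilon)T$ that satisfies the demands and the budget.*

*Proof.* Let $\alpha:=1/\lceil10/\varepsilon\rceil$ and $W:=4\alpha(1+\alpha)T=(16n/\alpha)\Delta'$. Then $\Theta\le\varepsilon T$. Round all transit times up to multiples of $\Delta'$. We look for a feasible flow that satisfies the demands and the budget, is constant between consecutive multiples of $\Delta'$, and has time horizon $(M+n-1)\Delta'+W\le T+\Theta$.

As in [4], this is a linear program of polynomial size. Indeed, the amount in a window is piecewise linear in the position of the window, so only windows with an endpoint on the grid need to be checked. A solution is also a flow for the original transit times, because flow that arrives early can wait.

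Suppose that the instance is feasible. We claim that the late flow of $z^*$ solves the program. All late times and $W$ are multiples of $\Delta'$, so (2) also holds for the rounded transit times. If $(1+\alpha)\ell_a\le W$, the second bound of Lemma 3 gives the capacity constraints of $a$. Otherwise $\alpha\ell_a\ge\alpha W/2\ge R$, and the first bound gives them. $\square$

## 4 Approximation Scheme with Almost All Flow on Time

The flow of Theorem 1 may deliver nothing by time $T$. We now let most flow units follow an unrounded schedule that ends by time $T$. A unit may leave this schedule at any node and follow the late times from there on.

Let $0<\varepsilon\le1$ and $\alpha:=1/\lceil(4m+6)/\varepsilon\rceil$. The open intervals $\big((4k-2)\alpha T,(4k+2)\alpha T\big)$ for $k=1,\dots,m+1$ are disjoint, so one of them contains no $\ell_a$. Let $W$ be its midpoint. Then $4\alpha T\le W\le T$ and $\Theta\le\varepsilon T$. Every arc is of one of two kinds.

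- A *short* arc has $\ell_a\le W-2\alpha T$, and hence $(1+\alpha)\ell_a\le W$.
- A *long* arc has $\ell_a\ge W+2\alpha T$. By (1), it satisfies $\ell_a\ge\Theta+R$ and $\alpha\ell_a\ge2\Delta+R$.

### 4.1 Combining Punctual and Late Flow

From now on, a *window* of arc $a$ is an interval $I=[x,x+\ell_a)$ with $x\in\{0,\dots,T+\Theta-1\}$. Let $\bar I$ arise from $I$ by rounding both ends outward to multiples of $\Delta$. Let $P$ be the polytope of all routings $z$ that satisfy, for all arcs $a$ and their windows $I$,
$$\sum_{e\in E_a}z_ek_e(I)\le(1-\alpha/8)u_a\ \text{ if $a$ is short},\qquad \sum_{e\in E_a}z_ek_e(\bar I)\le u_a\ \text{ if $a$ is long}. \tag{5}$$
The first sum is piecewise linear in $x$ with $O(|E|)$ integral breakpoints, and each arc has only $O(M)$ different intervals $\bar I$. So $P$ has an explicit description of polynomial size. If the instance is feasible, then $z^*\in P$ by Lemma 3. We assume below that $P\ne\emptyset$.

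The steps available to event $e$ are
$$C_e:=\{t\in\mathbb Z:\ j(e)\Delta\le t<(j(e)+1)\Delta,\ \ t+\tau_e<T\}.$$
This set contains $j(e)\Delta$, by the definition of events. A *schedule* $g$ assigns amounts $g_e(t)\ge0$ to the steps $t\in C_e$, and zero to all other steps. We write $g_e(I)$ for the total over the steps in $I$, and $G_e(t):=\sum_{t'<t}g_e(t')$. Thus $G_e(T)$ is the whole amount scheduled for $e$.

For $\eta\ge0$, let $K(\eta)$ be the convex set of all pairs $(z,g)$ of a routing $z\in P$ and a schedule $g$ such that
$$G_e(T)\le z_e+\eta\qquad\text{for all }e\in E, \tag{6}$$
$$\sum_{e\text{ leaves }\nu}G_e(t)\le\sum_{e\text{ enters }\nu}G_e(t-\tau_e)+\eta\qquad\text{for inner nodes $\nu$ and }t=0,\dots,T, \tag{7}$$
$$\sum_{e\in E_a}\Big(g_e(I)+\big(z_e-G_e(T)\big)k_e(\bar I)\Big)\le u_a+\eta\qquad\text{for windows $I$ of long arcs }a, \tag{8}$$
$$\sum_{e\in E_a}g_e(I)\le u_a+\eta\qquad\text{for windows $I$ of short arcs }a. \tag{9}$$
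For a feasible instance, the construction of $g^*$ gives
$$(z^*,g^*)\in K(0)\qquad\text{and}\qquad G^*_e(T)=z^*_e\ \text{ for all }e. \tag{10}$$

Let $f(z,g)$ send, for each event $e$, the amount $g_e(t)$ during each step $t$ and the remainder $z_e-G_e(T)$ during $[s_e,s_e+W)$, always at constant rates.

**Lemma 4.** *Let $z\in P$, and let (6)–(8) hold with $\eta=0$. Then $f(z,g)$ is a flow with time horizon $T+\Theta$. It satisfies the demands, the budget, and the capacities of all long arcs.*

*Proof.* The rates are non-negative by (6). Event $e$ carries exactly $z_e$ in total, which gives the demands and the budget. The time horizon follows from (2) and (3). The capacities of long arcs follow from (8), because $k_e(I)\le k_e(\bar I)$.

We check conservation at each inner node $\nu$ separately. Up to time $s_\nu$ only scheduled flow leaves, and (7) applies. Let $z_\nu$ be the flow of $z$ through $\nu$, and let $X$ and $Y$ be the scheduled totals entering and leaving $\nu$. Then $X\ge Y$ by (7) with $t=T$. By (2) and (3), all scheduled flow at $\nu$ has arrived and left by time $s_\nu$.

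For $t>s_\nu$ put $\pi:=\min\{1,(t-s_\nu)/W\}$. By (2), at least $X+\pi(z_\nu-X)$ has arrived by time $t$, while exactly $Y+\pi(z_\nu-Y)$ has left. The difference is $(1-\pi)(X-Y)\ge0$. $\square$

The next lemma states the triangular structure on which the rest of the proof relies. In each of the constraints (6)–(8), the events that use up a resource have higher levels than those that release it.

**Lemma 5.** *Each constraint $c$ among (6)–(8) can be written as*
$$\operatorname{lhs}_c(g)\le\operatorname{rhs}_c(g)+b_c(z)+\eta \tag{11}$$
*with the following properties.*

- *Both $\operatorname{lhs}_c$ and $\operatorname{rhs}_c$ are linear combinations of values $G_e(t)$ with coefficients in $[1/W,1]$, and each event occurs at most once.*
- *Every event on the left has a higher level than every event on the right.*
- *The affine function $b_c$ is non-negative on $P$, and the set $\mathcal B$ of all these functions has polynomial size.*

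*Proof.* For (6) and (7) this is clear, with $b_c=z_e$ and $b_c=0$. For (8) let $b_c(z):=u_a-\sum_{e\in E_a}z_ek_e(\bar I)$, which is non-negative by (5). It remains to examine the terms $g_e(I)-k_e(\bar I)G_e(T)$.

Write $I=[x,x+\ell_a)$ and $\bar I=[j_1\Delta,(j_2+1)\Delta)$. Since $a$ is long, $(j_1+n)\Delta+\Theta\le x+\ell_a$. As $\Theta>\Delta$, this gives $j_2>j_1+n$. Together with (3), it also gives $k_e(\bar I)=1$ for $j_1\le j(e)\le j_1+n$. Again by (3), $k_e(\bar I)=0$ for $j(e)\ge j_2$. Hence
$$g_e(I)-k_e(\bar I)G_e(T)=\begin{cases}-k_e(\bar I)\,G_e(T)&\text{if }j(e)<j_1,\\ -G_e(x)&\text{if }j(e)=j_1,\\ 0&\text{if }j_1<j(e)\le j_1+n,\\ (1-k_e(\bar I))\,G_e(T)&\text{if }j_1+n<j(e)<j_2,\\ G_e(x+\ell_a)&\text{if }j(e)\ge j_2.\end{cases}$$
Events with a negative coefficient have level at most $j_1+n$, and events with a positive coefficient have a higher level. All coefficients are multiples of $1/W$. $\square$

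Since $b_c\ge0$, we obtain two facts that we use repeatedly.

- **(F1)** If $(z,g)\in K(\eta)$, then $(z,g/2)\in K(\eta/2)$.
- **(F2)** If $z\in P$ and $g$ schedules at most $\eta$ units in total, then $(z,g)\in K(\eta)$.

The triangular structure lets us remove an additive error, provided that it is exponentially small. Put $\Xi:=2|E|W$.

**Lemma 6.** *Let $(z,g)\in K(\eta)$, and define the schedule $\check g\le g$ by $\check G_e(t):=\max\{0,\,G_e(t)-\eta\,\Xi^{\lambda(e)}\}$. Then $(z,\check g)$ satisfies (6)–(8) with $\eta=0$.*

*Proof.* Consider a constraint (11). If $\operatorname{lhs}_c(\check g)=0$, there is nothing to show. Otherwise let $\lambda\ge1$ be the least level on the left. Some term on the left has decreased by at least $\eta\,\Xi^\lambda/W=2|E|\eta\,\Xi^{\lambda-1}$, and none has increased. The right side has decreased by at most $|E|\eta\,\Xi^{\lambda-1}$. The net gain is at least $\eta$. $\square$

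### 4.2 Scales and Compact Schedules

Lemma 6 calls for exponentially small $\eta$, whereas multiplicative weights reach only inverse polynomial accuracy. We close this gap by measuring the error in each value $G_e(t)$ relative to the largest value it can take.

Let $\eta\le D$ be a power of two, possibly with a negative exponent. A *scale of quality $N\ge1$ for $\eta$* consists of functions $\sigma_e:\mathbb Z\to\mathbb R$ for $e\in E$ and a *center* $(z^\circ,g^\circ)\in K(\eta)$, with the following properties.

- **(S1)** $\sigma_e$ is non-decreasing, zero for $t\le\min C_e$, and constant for $t\ge T$. For $t>\min C_e$, its values are powers of two in $[\eta,4D]$.
- **(S2)** Every $(z,g)\in K(\eta)$ satisfies $G_e\le\sigma_e$ for all $e$.
- **(S3)** $G^\circ_e\ge\sigma_e/N$ for all $e$, and $b(z^\circ)\ge\frac1N\max_Pb$ for all $b\in\mathcal B$.

By (S1), each $\sigma_e$ has at most $\Lambda:=\log_2(8D/\eta)$ jumps.

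Fix a scale. Let $e\in E_a$, and let $J\subseteq C_e$ be an interval of steps whose length is a power of two. The *atom* $(e,J)$ spreads the following amount evenly over $J$:
$$\begin{cases}\sigma_e(\min J+1)&\text{if $a$ is long},\\ \min\big\{\sigma_e(\min J+1),\ 2(u_a+\eta)\max\{1,|J|/\ell_a\}\big\}&\text{if $a$ is short.}\end{cases}$$
The cumulative function of an atom is at most $\sigma_e$. On a short arc, an atom puts at most $2(u_a+\eta)$ into any window.

Let $\mathcal G_B$ be the convex set of schedules in which each $g_e$ is a non-negative combination of atoms with coefficient sum at most $B$.

**Lemma 7.** *For $0<\delta\le1/8$ there is an explicit $B=O(|E|\Lambda\delta^{-3}\log T)$ with the following property. For every $(z,g)\in K(\eta)$, some $\tilde g\in\mathcal G_B$ satisfies $|\tilde G_e-G_e|\le\delta\sigma_e$ for all $e$, and puts at most $(1+4\delta)(u_a+\eta)$ into each window of each short arc $a$.*

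*Proof.* We use the following cutting rule. An interval of steps that carries an amount of at most $X$ can be cut into at most $2X/Y+1$ intervals, each of which is a single step or carries at most $Y$. To see this, choose maximal such intervals from left to right. Any two consecutive ones together carry more than $Y$.

Fix an arc $a$. For each $e\in E_a$, cut $\{0,\dots,T-1\}$ at the ends of $C_e$ and wherever $t\mapsto\sigma_e(t+1)$ changes. A part on which this function equals $\theta>0$ carries at most $\theta$ units of $g_e$, by (S2). Apply the rule to it with $Y=\delta\theta$. The common refinement over all $e\in E_a$ has $O(|E|\Lambda/\delta)$ intervals.

Suppose that each $g_e$ is redistributed arbitrarily within each of these intervals. Then $G_e(t)$ changes only if steps $t-1$ and $t$ lie in the same interval, and in that case by at most $\delta\sigma_e(t)$. So the first claim holds for any such redistribution. If $a$ is long, we spread each $g_e$ evenly over each interval.

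Now let $a$ be short, and write $u':=u_a+\eta$ and $\ell:=\ell_a$. By (9), the events of $a$ together carry at most $u'(|J|/\ell+1)$ on an interval $J$. There are two cases.

- If $|J|\ge\ell/\delta$, let the *core* of $J$ be $J$ without its first $\ell$ and last $\ell$ steps. Spread each $g_e(J)$ evenly over the core. The total per step is at most $\frac{1+\delta}{1-2\delta}\cdot\frac{u'}{\ell}\le(1+4\delta)\frac{u'}{\ell}$.
- Otherwise, apply the rule to $\sum_{e\in E_a}g_e$ on $J$ with $Y=\delta u'$. Spread each $g_e$ evenly within each of the resulting $O(\delta^{-2})$ parts.

A window that meets a core lies inside the corresponding interval $J$, so it receives at most $(1+4\delta)u'$. Any other window receives flow only from parts of the second case. The parts inside the window contribute at most $u'$, as they did before. At most two parts overlap it partially. They are not single steps, so each contributes at most $\delta u'$.

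Finally, split each interval of even spreading into at most $\log_2T+1$ intervals whose lengths are powers of two. Consider one such interval $J'$ with $\tilde g_e(J')>0$. It lies in $C_e$, and $\tilde g_e(J')\le\sigma_e(\min J'+1)$ by the first cuts. On a short arc, the window bound also gives $\tilde g_e(J')\min\{1,\ell/|J'|\}\le2u'$. So $\tilde g_e$ restricted to $J'$ is the atom $(e,J')$ with a coefficient of at most one. Counting the intervals gives $B$. $\square$

### 4.3 Solving the System

A *target* is an inequality $G_e(t)\ge\varphi(z)$ with $\min C_e<t\le T$, where $\varphi$ is either a non-negative constant or the coordinate $z_e$.

**Lemma 8.** *Let a scale of quality $N$ for $\eta$, a rational $0<\kappa\le1/4$, and at most $|E|$ targets be given. One can either prove that no point of $K(\eta)$ meets all targets, or compute $z'\in P$ and $(z,g)\in K(\eta)$ with*
$$z=(1-\kappa)z'+\kappa z^\circ\qquad\text{and}\qquad G_e(t)\ge(1-2\kappa)\varphi(z')\ \text{ for every target.}$$
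*The running time is polynomial in $1/\varepsilon$, $1/\kappa$, $N$, $\Lambda$, and the encoding length of the instance and the given data.*

*Proof.* Let $\delta:=\kappa^2/(14NH)$, and take $B$ from Lemma 7. Let $P'$ consist of all $z\in P$ with $\varphi(z)\le\sigma_e(t)$ for every target. By (S2), every point of $K(\eta)$ that meets the targets has $z\in P'$. So we may assume $P'\ne\emptyset$. Put $\mathcal X:=P'\times\mathcal G_B$.

*Normalization.* Let $\mathcal C$ be the set of all constraints (6)–(9) and all targets. Its size may be exponential, but $\log|\mathcal C|$ is polynomial. For $c\in\mathcal C$, let the affine function $v_c(z,g)$ be the signed violation of $c$, divided by
$$U_c:=\begin{cases}\operatorname{lhs}_c(\sigma)+\operatorname{rhs}_c(\sigma)+\max_Pb_c+\eta&\text{for a constraint (11)},\\ u_a+\eta&\text{for a constraint (9)},\\ \sigma_e(t)&\text{for a target.}\end{cases}$$
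Here the argument $\sigma$ means that each $G_e$ is replaced by $\sigma_e$. The bounds on atoms give $|v_c|\le\rho:=2B|E|$ on $\mathcal X$. If some point of $K(\eta)$ meets the targets, then by Lemma 7 some point of $\mathcal X$ has $v_c\le4\delta$ for all $c$.

*Multiplicative weights.* Let $\xi:=\delta/\rho$ and $\beta:=\ln(1+\xi)\in[\xi/2,\xi]$. We run $r:=\lceil2\xi^{-2}\rceil\,\lceil\log_2|\mathcal C|\rceil$ rounds. Let $V_c$ be the sum of $v_c$ over the points chosen so far, and put
$$w_c:=(1+\xi)^{V_c/\rho},\qquad \hat w_c:=(1+\xi)^{\lfloor V_c/\rho\rfloor}.$$
The algorithm uses only the $\hat w_c$. In each round it chooses a point of $\mathcal X$ that minimizes $\sum_c\hat w_cv_c$. If the minimum exceeds $4\delta\sum_c\hat w_c$, the targets cannot be met, and we stop.

Otherwise, since $\hat w_c\le w_c\le(1+\xi)\hat w_c$, the chosen point satisfies $\sum_cw_cv_c\le5\delta\sum_cw_c$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we see that the round multiplies $\sum_cw_c$ by at most $1+5\beta\xi+\beta^2\le\exp(6\beta\xi)$. After $r$ rounds, therefore,
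$$\beta V_c/\rho\le\ln|\mathcal C|+6r\beta\xi\le7r\beta\xi .$$
So the average $(z',g')\in\mathcal X$ of the chosen points has $v_c\le7\delta$ for all $c$.

*Implementation.* We always choose a vertex of $P'$ and, for each event, either zero or $B$ times a single atom. Such a point has polynomial encoding length, with a bound that does not depend on the round.

The constraints form polynomially many families, each indexed by at most one integer $t$ or $x$. In what follows, "piecewise" means with polynomially many explicitly known pieces. Within a family, the coefficients, $b_c$ and $U_c$ are piecewise constant, so $V_c$ is piecewise linear. Since $|V_c/\rho|\le r$, the weight $\hat w_c$ is piecewise constant.

Summing over the pieces, we obtain $\sum_c\hat w_cv_c$ as an affine function of $z$ plus $\sum_{e,t}p_e(t)g_e(t)$, where each $p_e$ is piecewise linear. The first part is minimized by linear programming. For each event and each of the $O(\log T)$ atom lengths, the amount of the atom is piecewise constant in $\min J$. Its price is therefore piecewise quadratic in $\min J$, and it can be minimized exactly over the integers. So each round takes polynomial time.

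*Mixing with the center.* Let $(z,g''):=(1-\kappa)(z',g')+\kappa(z^\circ,g^\circ)$. For a constraint (11), let $X$ and $Y$ be the values of its left side and its entire right side at this point. By (S3), and because all terms are non-negative, $U_c\le(N/\kappa)(X+Y)$. The center satisfies the constraint, so
$$X-Y\le7\delta U_c\le\frac{\kappa}{2H}(X+Y).$$
With $\chi:=1-\kappa/H$, this implies $\chi X\le Y$. The left side of a constraint (9) is at most $(1+7\delta)(u_a+\eta)\le(u_a+\eta)/\chi$. For a target, $7\delta\le\kappa/N$ gives
$$G''_e(t)\ge(1-\kappa)\big(\varphi(z')-7\delta\sigma_e(t)\big)+\kappa\sigma_e(t)/N\ge(1-\kappa)\varphi(z').$$

*Damping.* Put $g_e:=\chi^{\lambda(e)}g''_e$. All levels are at least one, so (9) holds. Consider a constraint (11) with a non-empty left side, and let $\lambda$ be the least level there. All levels on the right are at most $\lambda-1$, so
$$\operatorname{lhs}_c(g)\le\chi^\lambda X\le\chi^{\lambda-1}Y\le\operatorname{rhs}_c(g)+b_c(z)+\eta .$$
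A constraint with an empty left side holds trivially. Thus $(z,g)\in K(\eta)$. Finally, $\chi^H\ge1-\kappa$ gives the bound for the targets. $\square$

Lemma 8 needs a scale, but it can also be used to compute one. We start with a large $\eta$ and halve it repeatedly.

**Lemma 9.** *Let $\eta_0\le D$ be a power of two, and let $\Lambda_0:=\log_2(8D/\eta_0)$. A scale for $\eta_0$ of quality $N_0:=4(|E|\Lambda_0+|\mathcal B|)$ can be computed in time polynomial in the input size, $1/\varepsilon$ and $\Lambda_0$.*

*Proof.* For each $b\in\mathcal B$ compute a maximizer $z^b$ over $P$. The points $(z^b,0)$ lie in every $K(\eta)$, by (F2).

For $\eta=D$, let $\sigma_e(t):=2D$ for $t>\min C_e$. Property (S2) follows from (6). For each event $e$, take any $z\in P$ together with the schedule that consists of $D$ units for $e$ in step $\min C_e$. By (F2), this point lies in $K(D)$. The average of these points and the points $(z^b,0)$ is a center of the required quality.

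Now let $\eta_0\le\eta\le D/2$, and suppose we have a scale of quality $N_0$ for $2\eta$. We have $K(\eta)\subseteq K(2\eta)$. So by (F1), halving $g^\circ$ gives a scale of quality $2N_0$ for $\eta$. We use it to restore quality $N_0$.

For each event $e$ and each power of two $\theta\in[\eta,4D]$, apply Lemma 8 with $\kappa=1/4$ to the single target $G_e(t)\ge\theta$. Choose $t$ by bisection, counting $t=\min C_e$ as a failure and $t=T+1$ as a success. This finds a success $t(e,\theta)$ that directly follows a failure. Hence:

- every point of $K(\eta)$ has $G_e(t)<\theta$ for all $t<t(e,\theta)$;
- if $t(e,\theta)\le T$, we hold a *witness* in $K(\eta)$ with $G_e(t(e,\theta))\ge\theta/2$.

By (F2), $t(e,\eta)=\min C_e+1$. By (6), $G_e(T)<2D$ on $K(\eta)$, so $t(e,4D)=T+1$.

For $\min C_e<t\le T$, let the new value $\sigma_e(t)$ be the least $\theta$ with $t<t(e,\theta)$, and extend $\sigma_e$ as in (S1). Then (S1) and (S2) hold. If $\sigma_e(t)=\theta$, then $\theta\ge2\eta$ and $t\ge t(e,\theta/2)$. So the witness for $(e,\theta/2)$ has $G_e(t)\ge\sigma_e(t)/4$. The average of all witnesses and the points $(z^b,0)$ involves at most $N_0/4$ points, and therefore satisfies (S3).

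There are fewer than $\Lambda_0$ halvings. It remains to bound the encoding length of the centers. The points $(z',g')$ in Lemma 8 depend on $\sigma$ but not on the center, so their size has a fixed polynomial bound. All witnesses of one halving use the same $\kappa$ and $\chi$. Hence, for each event, the new center is a single rational multiple of the old center plus new terms, and the multiplier and the new terms have a fixed polynomial size. The number of pieces and the bit length of a common denominator thus grow only additively with each halving. $\square$

### 4.4 The Main Theorem

We can now assemble the algorithm.

**Theorem 2.** *Let an instance of the* DYNAMIC TRANSSHIPMENT PROBLEM *of Section 2 and a rational $0<\varepsilon\le1$ be given. In time polynomial in the input size and $1/\varepsilon$, one can either prove the instance infeasible or compute flows $f$ and $f'$ with the following properties.*

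*(i) The flow $f$ is feasible for the original capacities, satisfies the demands $d$, costs at most $\Gamma$, and has time horizon $(1+\varepsilon)T$.*

*(ii) The flow $f'$ is contained in $f$, satisfies the demands $(1-\varepsilon)d$, and has time horizon $T$.*

*Proof.* If $P=\emptyset$, the instance is infeasible. Otherwise put
$$\gamma:=\varepsilon/4,\qquad\kappa:=\gamma\alpha/48,\qquad\zeta:=\gamma/|Q| .$$
Let $\eta$ be the largest power of two for which $\omega:=\eta\,\Xi^H$ satisfies
$$|E|\,\omega\le\gamma\min\{\alpha/32,\ \zeta\}.$$
Then $\log(1/\eta)$ is polynomially bounded. Compute a scale for $\eta$ by Lemma 9. Apply Lemma 8 with the targets $G_e(T)\ge z_e$ for all $e\in E$. If it fails, the instance is infeasible by (10).

Otherwise we obtain $z'$ and $(z,g)$. Take $\check g$ from Lemma 6 and put $\hat g:=(1-\gamma)\check g$. Since all $b_c$ are non-negative, $(z,\hat g)$ still satisfies (6)–(8) with $\eta=0$. Moreover,
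$$\hat G_e(T)\ge(1-\gamma-2\kappa)z'_e-\omega\qquad\text{for all }e. \tag{12}$$

*Proof of (i).* Let $f:=f(z,\hat g)$. By Lemma 4 and $\Theta\le\varepsilon T$, only the capacities of short arcs remain to be checked. Let $I$ be a window of a short arc $a$. By (9), the scheduled flow contributes at most $(1-\gamma)u_a+\eta$. By (12), the late amounts satisfy
$$z_e-\hat G_e(T)\le(\gamma+2\kappa)z'_e+\kappa z^\circ_e+\omega .$$
Both $z'$ and $z^\circ$ satisfy (5). So the late flow contributes at most $(\gamma+3\kappa)(1-\alpha/8)u_a+|E|\omega$. Using $\eta\le|E|\omega\le\gamma\alpha/32$ and $u_a\ge1$, we bound the total by
$$u_a-\Big(\frac{\gamma\alpha}8-3\kappa\Big)u_a+\frac{\gamma\alpha}{16}\ \le\ u_a .$$

*Proof of (ii).* Let $Y_q$ be the amount that $\hat g$ schedules on the events of pair $q$ that enter nodes of its sink. Put $y'_q:=y_q(z')$, and call $q$ *small* if $y'_q<\zeta$. For every other pair, (12) gives
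$$Y_q\ge(1-2\gamma)y'_q-\gamma\zeta\ge(1-3\gamma)y'_q .$$

The vector $y'$ lies in the transportation polytope
$$\mathcal Y:=\Big\{y\in\mathbb R^Q_{\ge0}:\ \sum_{q\ni v}y_q=|d_v|\text{ for all terminals }v\Big\},$$
whose vertices are integral. Write $y'$ as a convex combination of vertices. A vertex that is positive on a pair has value at least one there. So the vertices that are positive on some small pair have total weight at most $|Q|\zeta=\gamma$. Dropping them and renormalizing gives a point $y\in\mathcal Y$ that vanishes on small pairs and satisfies $(1-\gamma)y\le y'$. Consequently,
$$(1-\varepsilon)y_q\le Y_q\qquad\text{for all }q\in Q .$$
A point $y\in\mathcal Y$ with this last property can be found by linear programming.

We now trim $\hat g$. For each pair $q$, scale down the events entering nodes of its sink so that they carry exactly $(1-\varepsilon)y_q$. Then process the inner nodes in order of decreasing level. When we reach a node $\nu$, its leaving events have already been trimmed, to a total of $X$, say. By (7), its entering events carry at least $X$. On these events we keep the $X$ units that arrive in the earliest steps, filling up the last step event by event.

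At every integral time, the kept amount that has arrived at $\nu$ is the minimum of $X$ and the former amount. By (7), this is at least the kept amount that has left. So conservation holds, and nothing remains at $\nu$ in the end. Each event is trimmed once and gains $O(1)$ pieces.

The trimmed schedule defines a flow $f'$ that is contained in $f$ and ships $(1-\varepsilon)y_q$ for each pair $q$. It therefore satisfies the demands $(1-\varepsilon)d$. It uses only steps in the sets $C_e$, so its time horizon is $T$. $\square$

**Corollary 1.** *In the model of Section 2, each of the following can be computed in time polynomial in the input size and $1/\varepsilon$.*

*(a) If some horizon is feasible and $T^*$ is the least feasible integral one: a feasible flow with time horizon $(1+\varepsilon)T^*$ that satisfies the demands and the budget.*

*(b) For a feasible instance: a flow with time horizon $T$ that satisfies the demands $d$, obeys the capacities $(1+\varepsilon)u$, and costs at most $(1+\varepsilon)\Gamma$.*

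*(c) For one source, one sink and no budget: a feasible flow with time horizon $T$ whose value is at least $1-\varepsilon$ times the maximum.*

*Proof.* (a) Send the amount of each path of Lemma 1 at a constant rate for $D\max_a\ell_a$ time units, without waiting. This puts at most one unit into any window, so $T^*\le D\max_a\ell_a+\sum_a\tau_a$. Bisection with Theorem 1 finds a horizon $T$ at which the algorithm succeeds, such that $T=1$ or $T-1$ is proved infeasible. Then $T\le T^*$.

(b) Apply Theorem 2 with $\varepsilon/2$, and divide $f'$ by $1-\varepsilon/2$.

(c) If the maximum is positive, some path has transit time less than $T$ and can carry one unit. The maximum then lies between $1$ and $T\sum_au_a$. Apply Theorem 2 with $\varepsilon/2$ to each value $(1+\varepsilon/2)^k$ in this range, scaling amounts to make them integral. Return the flow $f'$ of the largest value for which the algorithm succeeds, or the zero flow if there is none. Its value is at least $\frac{1-\varepsilon/2}{1+\varepsilon/2}\ge1-\varepsilon$ times the maximum. $\square$

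## 4 Conclusion

For fractional flows with storage, aggregate capacities can be respected exactly in fully polynomial time. It suffices to let an $\varepsilon$-fraction of the flow arrive at most $\varepsilon T$ late. Unless P = NP, this relaxation cannot be dropped altogether: the exact problem is NP-hard for bridge capacities [12], and also for classical capacities with a budget [11]. Both theorems rely on waiting at intermediate vertices, and we leave open whether they hold without storage.

## References

1. K. Altmanová, P. Kolman, and J. Voborník. On polynomial-time combinatorial algorithms for maximum $L$-bounded flow. arXiv:1902.07568, 2019.
2. S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.
3. S. Chen, S. Chen, S. Gao, Z. Jiang, D. Ma, and W. Yang. Generalized flows over time: complexity, structure and algorithm. arXiv:2611.02481, 2026.
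4. D. Dressler and M. Skutella. An FPTAS for flows over time with aggregate arc capacities. In *Approximation and Online Algorithms (WAOA 2010)*. Springer, 2011.
5. W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.
6. L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36:1600–1630, 2007.
7. L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6:419–433, 1958.
8. M. Groß and M. Skutella. Maximum multicommodity flows over time without intermediate storage. In *Algorithms – ESA 2012*. Springer, 2012.
9. N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28:1725–1796, 2014.
10. H. W. Hamacher and A. Kinscherff. An integer network flow problem with bridge capacities. Report in Wirtschaftsmathematik 163, TU Kaiserslautern, 2017.
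11. B. Klinz and G. J. Woeginger. Minimum-cost dynamic flows: The series-parallel case. *Networks*, 43:153–162, 2004.
12. V. Melkonian. Flows in dynamic networks with aggregate arc capacities. *Information Processing Letters*, 101:30–35, 2007.
13. S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20:257–301, 1995.
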